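# The exact limits of optimal covariation under the I-divergence in multilinear monomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several probabilities of a discrete graphical model are varied, others must be covaried to restore the sum-to-one conditions. Leonelli and Riccomagno used a Pythagorean identity to show that, for some choices of varied parameters, proportional covariation minimizes the I-divergence. We determine how far this extends, in multilinear monomial models with positive parameters, when every covariation scheme is allowed. Each choice of varied parameters falls on one side of a dichotomy, decided by explicit rational identities. On one side, a backward recursion gives the unique optimal covariation and the Pythagorean identity holds. On the other, the Pythagorean inequality fails for almost all inputs, every continuous scheme misses the optimum by a fixed factor on some inputs, and no optimal scheme has a closed form on any open set, even if quadratures and arbitrary analytic functions of one variable are allowed. In a Bayesian network where the parents of each vertex are pairwise adjacent, every analysis is of the first kind. Every other network whose variables have at least three states has a four-way analysis in which no continuous scheme achieves any constant factor.

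*Keywords:* Bayesian networks; Closed-form solutions; Covariation; I-projections; Monomial models; Sensitivity analysis.

## 1. Introduction

A sensitivity analysis of a Bayesian network (BN) assigns new values to some conditional probabilities and studies the consequences. The other entries of the affected distributions must then be covaried, and the conclusions depend on how this is done [14]. A natural requirement is that the new joint distribution be as close as possible to the old one.

Proportional covariation meets this requirement in several settings. It minimizes the Chan–Darwiche distance when one parameter is varied [3]. It minimizes that distance and every φ-divergence when one parameter is varied in each row of a single conditional probability table (CPT) [11]. Leonelli and Riccomagno [12] studied multi-way variations in monomial models (MMs) as I-projections, and obtained optimality for further classes of analyses from a Pythagorean identity. They also gave an analysis where proportional covariation is not optimal. Other failures occur in non-multilinear models [10].

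These results concern one scheme. They leave open whether a better formula could be optimal in general, and whether the Pythagorean geometry survives at the true optimum. Hardness results for parameter tuning [8] do not decide this, because they say nothing about a fixed small network.

This paper answers both questions for the I-divergence in multilinear MMs with positive parameters. We define *recursive* analyses and show that they have an explicit optimal scheme satisfying the Pythagorean identity (Theorem 1). The main result, Theorem 2, is that this class cannot be enlarged. In every other analysis the Pythagorean inequality fails almost everywhere, continuous schemes cannot be uniformly near-optimal, and no closed form is optimal even locally. Theorem 3 locates the boundary for BNs.

Several ingredients have precedents. The recursion has the form familiar from Kullback–Leibler control [6, 18], and its ordering condition is analogous to solubility of limited memory influence diagrams [9]. Our contribution is the necessity of that condition.

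The lower bound for continuous schemes uses a fixed-point argument in the spirit of the theory of Chebyshev sets. That theory derives convexity from uniqueness of the projection of *every* point; see [2] for Bregman distances. It does not apply here, since only points of the model are projected and the target set of a recursive analysis need not be convex.

The result on closed forms builds on the methods of Ax [1] and Rosenlicht [15, 16]. Unsolvability of particular transcendental equations is classical [5, 7, 15], as are functions that are not superpositions of simpler analytic ones [13, 17]. Treating all non-recursive analyses at once requires an additional parity property of the monomials of the model.

Section 2 reviews MMs and Section 3 sets up the projection problem. Section 4 introduces recursive analyses. Section 5 gives the lower bounds and their consequences for BNs, and Section 6 is a discussion. The longer proofs are in Appendix A.

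## 2. Monomial discrete parametric models

Write $|v|$ for the sum of the entries of $v$, and $\mathbf 1_j$ for the $j$-th unit vector. Let $S_1,\dots,S_n$ be a partition of $[k]=\{1,\dots,k\}$ into *blocks*. A parameter vector is a $\theta\in\mathbb R^k_{>0}$ with $|\theta_{S_i}|=1$ for all $i$.

**Definition 1** ([12]). A *multilinear MM* on a finite set $\mathbb Y$ is given by a zero-one matrix $A$ such that the numbers $P(y)=\prod_j\theta_j^{A_{y,j}}$, $y\in\mathbb Y$, sum to one for every parameter vector.

We identify an atom $y$ with the set $\{j:A_{y,j}=1\}$. Let $E_i$ be the set of atoms meeting $S_i$, which we assume non-empty. Conditioning on $j$ means conditioning on the set of atoms containing $j$. A *transversal* is a set with exactly one element from each block.

In a BN the blocks are the rows of the CPTs, and $E_i$ is the event that the parents take the values indexing row $i$.

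**Lemma 1.** *In a multilinear MM:*

1. *each atom has at most one element in each block;*
2. *each transversal contains exactly one atom;*
3. *$P(E_i)$ is a polynomial in the parameters outside $S_i$, affine in each block, and $\sum_{y\ni j}P(y)=\theta_jP(E_i)$ for $j\in S_i$.*

*Proof.* Fix positive values for the parameters outside $S_i$. Then $\sum_yP(y)$ is a square-free polynomial in $\theta_{S_i}$ with non-negative coefficients, equal to one on the closed simplex. Its terms of degree at least two vanish at the vertices. So its affine part equals one at the vertices, and hence on the simplex. The higher terms must therefore be absent, which proves 1. It also follows that all the $\theta_j$, $j\in S_i$, have the same coefficient, which proves 3. For 2, evaluate $\sum_yP(y)=1$ at the indicator vector of the transversal. ∎

Part 1 says that the regularity assumed in [12] holds automatically.

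## 3. I-projections and covariation

An *analysis* is a multilinear MM together with a non-empty set $V\subset[k]$ of varied indices, where $V_i=V\cap S_i\ne S_i$ for all $i$. Let $I=\{i:V_i\neq\emptyset\}$ index the varied blocks. For $i\in I$, let $R_i=S_i\setminus V_i$ index the covaried parameters. Put $R=\bigcup_{i\in I}R_i$, $r=\#I$ and $N=\#R$. The parameters $\theta_F$ of the other blocks stay fixed.

An *input* is a pair $(\theta,\tilde\theta_V)$ of original parameters and positive new values, with $\rho_i=1-|\tilde\theta_{V_i}|>0$ for $i\in I$. The inputs form an open subset of an affine space. We write $\tau=(\theta_F,\tilde\theta_V)$.

As in [12], $L_{\rm sensi}$ is the set of distributions $Q$ of the model whose parameters $\bar\theta$ satisfy $\bar\theta_F=\theta_F$ and $\bar\theta_V=\tilde\theta_V$. We describe $Q$ by its *shares* $x_j=\bar\theta_j/\rho_i$, $j\in R_i$. For a vector $z\in\mathbb R^R$, write $z_{(i)}$ for its restriction to $R_i$. The shares range over the product of open simplices
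$$X=\{x\in\mathbb R_{>0}^R:|x_{(i)}|=1\text{ for all }i\in I\},$$
which has dimension $N-r$. Its closure is $\bar X$.

**Definition 2.** An *I-projection* of $P$ is a minimizer over $L_{\rm sensi}$ of $\mathcal D(Q\|P)=\sum_yQ(y)\ln(Q(y)/P(y))$. The minimum value is denoted by $\mathcal D^*$. A *covariation scheme* is any map from inputs to $X$. It is *optimal* at an input if it returns an I-projection.

A scheme may thus use the whole model, and need not act block by block. The proportional and uniform schemes are continuous examples.

For $i\in I$ put $W_i=\rho_iQ(E_i)$. This is a polynomial in $(x,\tau)$, affine in each $x_{(l)}$ and independent of $x_{(i)}$. Lemma 1 gives
$$\mathcal D(Q\|P)=\sum_{i\in I}Q(E_i)\,\mathcal D(\bar\theta_{S_i}\|\theta_{S_i})=\sum_{i\in I}W_i\sum_{j\in R_i}x_j(\ln x_j+c_j),\tag{1}$$
where the *costs* are
$$c_j=\ln\frac{\rho_i}{\theta_j}+\frac1{\rho_i}\sum_{h\in V_i}\tilde\theta_h\ln\frac{\tilde\theta_h}{\theta_h},\qquad j\in R_i.\tag{2}$$

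**Lemma 2.** *For every $x\in\bar X\setminus X$ there are $i\in I$ and $j\in R_i$ with $x_j=0$ and $W_i(x)>0$. All minimizers over $\bar X$ of the continuous extension of (1) lie in $X$. In particular, an I-projection exists.*

*Proof.* At such an $x$ some atom has probability zero. Among the transversals containing a null atom, take one with the fewest zero parameters. Its atom contains some $j\in R_i$ with $x_j=0$. Replace $j$ by an element of $S_i$ with positive parameter. The new transversal contains a non-null atom. This atom meets $S_i$, since otherwise it would lie in the old transversal. Hence $W_i>0$.

Moving $x_{(i)}$ a fraction $\epsilon$ of the way towards $\mathbf 1_j$ changes (1) by $W_i\epsilon\ln\epsilon+O(\epsilon)$, which is negative for small $\epsilon$. ∎

For $z\in\mathbb R^R$ define
$$\Phi_z(x)=\sum_{i\in I}W_i(x)\;x_{(i)}\cdot z_{(i)}.$$
This function is affine in each block of $x$. If $P^*\in L_{\rm sensi}$ has shares $x^*$ and $z^*=\ln x^*+c$, then (1) gives
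$$\mathcal D(Q\|P)-\mathcal D(Q\|P^*)-\mathcal D(P^*\|P)=\Phi_{z^*}(x)-\Phi_{z^*}(x^*).\tag{3}$$
We say that $P^*$ satisfies the *Pythagorean identity* if (3) is zero for all $Q\in L_{\rm sensi}$, and the *Pythagorean inequality* if it is always non-negative. The inequality holds for I-projections onto closed convex sets [4], but $L_{\rm sensi}$ need not be convex.

Let $T_i$ be the space of vectors supported on $R_i$ with sum zero, and put $T=\bigoplus_iT_i$. For $\xi\in T_i$, let $\partial_\xi$ denote the directional derivative in $x$. Differentiating $Q(E_m)=\sum_{y\in E_m}Q(y)$, and then $\Phi_z$, gives
$$\partial_\xi W_m=\rho_mW_i\sum_{j\in R_i}\xi_j\,Q(E_m\mid j),\tag{4}$$
$$\partial_\xi\Phi_z=W_i\,\xi\cdot z+\sum_{m\in I}(x_{(m)}\cdot z_{(m)})\,\partial_\xi W_m.\tag{5}$$

## 4. Recursive sensitivity analyses

Choose a reference index $j_i\in R_i$ for each $i\in I$. For $j\in R_i$ and $m\in I$, put
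$$b_{jm}=Q(E_m\mid j)-Q(E_m\mid j_i).$$
This measures the effect of outcome $j$ on the probability of using block $m$. By (4), it is a rational function of $(x,\tau)$ that does not depend on $x_{(i)}$.

**Definition 3.** An analysis is *recursive* if $I$ has a total order such that, for all $i,m\in I$ and $j\in R_i$, the following hold identically in $(x,\tau)$:

- (R1) $b_{jm}=0$ unless $m$ comes after $i$;
- (R2) $b_{jm}$ does not depend on the shares of blocks before $i$.

The property can be tested without searching for the order. For $\xi\in T_i$ and $\eta\in T_l$ with $i\ne l$, let
$$h_m(\xi,\eta)=\partial_\xi\partial_\eta W_m-\frac{\partial_\xi W_l\,\partial_\eta W_m}{W_l}-\frac{\partial_\eta W_i\,\partial_\xi W_m}{W_i}.\tag{6}$$
Setting $h_m=0$ on each $T_i\times T_i$ makes $h_m$ a symmetric bilinear form on $T$.

**Lemma 3.** *An analysis is recursive if and only if every $h_m$, $m\in I$, vanishes identically in $(x,\tau)$.*

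*Proof.* If $W_i$ does not depend on $x_{(l)}$, then
$$h_m(\xi,\eta)=W_l\,\partial_\xi\big(\partial_\eta W_m/W_l\big).\tag{7}$$
In a recursive analysis with $i$ before $l$, this formula applies by (R1) and (4), and its right side vanishes by (R2).

Conversely, suppose all $h_m$ vanish. Write $i\prec l$ if $W_l$ depends on $x_{(i)}$. This relation is irreflexive. Since $h_i(\xi,\eta)=-\partial_\xi W_l\,\partial_\eta W_i/W_l$, we cannot have both $i\prec l$ and $l\prec i$. If $i\prec l\prec m$, then (6) gives
$$\partial_\xi\partial_\eta W_m=\partial_\xi W_l\,\partial_\eta W_m/W_l\not\equiv0$$
for suitable $\xi,\eta$, so $i\prec m$. Thus $\prec$ is a strict partial order. Any linear extension satisfies (R1) by (4), and (R2) by (7). ∎

**Theorem 1.** *In a recursive analysis, process the varied blocks from last to first, setting*
$$\theta_j^*=\rho_i\,\frac{\theta_j\exp(-\sum_mb_{jm}d_m)}{\sum_{h\in R_i}\theta_h\exp(-\sum_mb_{hm}d_m)},\qquad j\in R_i.\tag{8}$$
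*Here $m$ runs over the blocks after $i$, $d_m=\mathcal D(\theta^*_{S_m}\|\theta_{S_m})$, and $b_{jm}$ is evaluated at the shares already computed. For every input, the resulting $P^*\in L_{\rm sensi}$ satisfies the Pythagorean identity and is the unique I-projection.*

*Proof.* Equation (8) says that $z^*_j-z^*_{j_i}=-\sum_mb_{jm}(x^*)d_m$, and $d_m=\rho_m\,x^*_{(m)}\cdot z^*_{(m)}$ by (2). For $\xi=\mathbf 1_j-\mathbf 1_{j_i}$, equations (4) and (5) give
$$\partial_\xi\Phi_{z^*}(x)=W_i\Big(z_j^*-z^*_{j_i}+\sum_mb_{jm}(x)\,\rho_m\,x_{(m)}\cdot z^*_{(m)}\Big).$$
By (R1) and (R2), this vanishes whenever $x$ agrees with $x^*$ on the blocks after $i$. We can therefore replace the blocks of any $x$ by those of $x^*$, from last to first, without changing $\Phi_{z^*}$. So (3) is zero. Uniqueness follows because $\mathcal D(Q\|P^*)>0$ for $Q\neq P^*$. ∎

When all $b_{jm}$ vanish, (8) is proportional covariation. This covers the simple analyses and the naive Bayes feature analyses of [12].

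**Example 1.** The examination model of [12, Section 6.2] has atomic probabilities $\theta_1\psi_1,\theta_1\psi_2,\theta_1\psi_3,\theta_2,\theta_3$. Proportional covariation was found there to fail when $\theta_2$ and $\psi_1$ are varied. This analysis is recursive. By (8), $\psi$ is covaried proportionally and
$$\theta_1^*/\theta_3^*=(\theta_1/\theta_3)\exp(-\mathcal D(\psi^*\|\psi)).$$
For $\theta=(0.2,0.5,0.3)$, $\psi=(0.4,0.4,0.2)$, $\tilde\theta_2=0.3$ and $\tilde\psi_1=0.2$, this gives $\theta_1^*\approx0.265$. The proportional value is $0.28$.

**Example 2.** In the chain $Y_1\to Y_2\to Y_3$ with $Y_1$ ternary, vary $P(Y_1=0)$ and $P(Y_3=0\mid Y_2=0)$. The analysis is recursive, and the effect of the first block on the second is
$$P(Y_2=0\mid Y_1=1)-P(Y_2=0\mid Y_1=2).$$
The optimum is therefore not proportional in general.

This example meets the literal definitions of a complete and of an ordered analysis in [12], which ask that certain products of parameters occur in atoms. Theorem 4 of [12] thus needs the stronger hypothesis used in its proof: the listed products are the only ones that occur. Under that hypothesis $Q(E_m\mid j)$ is zero or one, independently of $j\in R_i$, and all $b_{jm}$ vanish.

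**Example 3.** Consider $Y_1\to Y_3\leftarrow Y_2$, with $Y_1,Y_2\in\{0,1,2\}$ and $Y_3$ binary. Vary $P(Y_1=0)$ and $P(Y_2=0)$ to $1-\rho$. Also vary $P(Y_3=0\mid Y_1=Y_2=1)$, and let $d$ be the divergence of that row. Let $x,x'$ be the shares of state 1 in the two roots. Their effects on the third block are $\rho x'$ and $\rho x$. Each depends on the other root, so the analysis is not recursive.

Put $\Lambda=\rho d$, and suppose both roots have original odds $\exp(\Lambda/2)$ of state 1 against state 2. With $u=2x-1$ and $u'=2x'-1$, the stationarity equations are
$$u=-\tanh(\Lambda u'/4),\qquad u'=-\tanh(\Lambda u/4).$$
For $\Lambda>4$ the only symmetric solution is a saddle point, so the I-projections come in pairs. This is the familiar symmetry breaking of mean-field approximations [19].

## 5. The limits of optimal covariation

### 5.1. Non-recursive analyses

We use a generous notion of formula.

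**Definition 4.** A holomorphic germ has a *closed form* if it belongs to a finite sequence of holomorphic germs that begins with the coordinates, and in which each later term $g$ satisfies one of the following:

- (C1) $g=f(g_1,\dots,g_p)$, where the $g_a$ are earlier terms and $f$ is a holomorphic algebraic function of any number of variables;
- (C2) $g=f(g_1)$, where $g_1$ is an earlier term and $f$ is any holomorphic function of one variable;
- (C3) all first partial derivatives of $g$ are polynomials in $g$ and earlier terms.

By the chain rule, this class is closed under differentiation and composition. Away from singularities it contains the elementary functions, including (8). It also allows roots of polynomials of any degree, Lambert's function, the Gamma function, quadratures and Pfaffian chains.

**Theorem 2.** *Consider a non-recursive analysis in a multilinear MM.*

1. *For Lebesgue almost every input, no $P^*\in L_{\rm sensi}$ satisfies the Pythagorean inequality.*
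2. *There is $\varepsilon>0$, depending only on the analysis, such that every continuous scheme has a sequence of inputs along which its output $Q$ satisfies*
$$\mathcal D(Q\|P)-(1+\varepsilon)\mathcal D^*\to+\infty.$$
*Moreover, some input has more than one I-projection.*
3. *There is no non-empty open set of inputs on which an optimal scheme has shares in closed form.*

The proof is in Appendices A.1–A.4. Together with Theorem 1, it gives the following characterization.

**Corollary 1.** *For an analysis in a multilinear MM, the following are equivalent:*

- *it is recursive;*
- *every input has a unique I-projection;*
- *some continuous scheme is optimal at every input;*
- *an I-projection satisfies the Pythagorean inequality on a set of inputs of positive measure;*
- *some closed-form scheme is optimal on a non-empty open set of inputs.*

### 5.2. Bayesian networks and BN classifiers

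A directed acyclic graph is *perfect* if the parents of each vertex are pairwise adjacent.

**Theorem 3.** *Consider a BN with graph $\mathcal G$.*

1. *Every analysis with at most two varied blocks is recursive.*
2. *If $\mathcal G$ is perfect, every analysis is recursive.*
3. *If $\mathcal G$ is not perfect and every variable has at least three states, there is an analysis with four varied parameters with the following property. Every continuous scheme has a sequence of inputs along which $\mathcal D^*$ stays bounded, while the divergence of the scheme's output tends to infinity.*

The proof is in Appendix A.5.

Part 1 is sharp by Example 3. It supplies the optimal covariation for all thirty two-way analyses in the application of [12], including the five left outside the classes considered there. Part 2 applies to naive Bayes and tree-augmented naive Bayes classifiers. For these, (8) is optimal for any simultaneous variation of class and feature probabilities.

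## 6. Discussion

For the I-divergence in multilinear MMs, the geometric approach of [12] extends exactly to the recursive analyses, once proportional covariation is replaced by (8). Outside this class no choice of scheme can restore it.

The lower bounds have different scopes. Those for continuous schemes use large variations, and the constant in Theorem 2 depends on the analysis. The failures of the Pythagorean inequality and of closed forms occur in every open set of inputs, so they also concern arbitrarily small variations. None of the results prevents numerical computation of an I-projection.

We have not classified analyses under other φ-divergences or the Chan–Darwiche distance. Nor have we treated non-multilinear models, where Lemma 1 fails.

## Appendix A. Proofs

### A.1. Stationary points and costs

In A.1–A.4 the analysis is non-recursive. Call $\tau$ *generic* if some $h_m$ is not identically zero as a function of $x$. By Lemma 3, the non-generic $\tau$ lie in a proper algebraic subset.

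Fix $\tau$ and $x\in X$. The vectors $\mathbf 1_j-x_{(i)}$, $j\in R_i$, span $T_i$. By (5), $x$ is a stationary point of $\Phi_z$ if and only if $z=z(x,e)$ for some $e\in\mathbb R^I$, where
$$z_j(x,e)=e_i-\frac1{W_i}\sum_me_m\,\partial_{\mathbf 1_j-x_{(i)}}W_m,\qquad j\in R_i.\tag{9}$$
In that case $e_i=x_{(i)}\cdot z_{(i)}$, so these $z$ form a vector space of dimension $r$.

For $\xi\in T_i$ and $\eta\in T_l$ with $i\ne l$,
$$\partial_\xi\partial_\eta\Phi_z=\sum_me_m\,\partial_\xi\partial_\eta W_m+(\eta\cdot z)\,\partial_\xi W_l+(\xi\cdot z)\,\partial_\eta W_i.$$
Eliminating $\xi\cdot z$ and $\eta\cdot z$ by stationarity shows that the Hessian of $\Phi_z$ at $x$, for $z=z(x,e)$, is
$$H_1=\sum_me_mh_m.\tag{10}$$

A point $x$ is stationary for (1) exactly when it is stationary for $\Phi_z$ with $z=\ln x+c$ held fixed. Equivalently, for some $e$,
$$c=\Psi_\tau(x,e):=z(x,e)-\ln x.\tag{11}$$
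The domain $X\times\mathbb R^I$ of $\Psi_\tau$ has dimension $N$, as does its target.

**Lemma 4.** *Fix $\tau$, and consider the map $\theta\mapsto c$ given by (2).*

1. *It has a continuous right inverse on $\mathcal C=\{c:\sum_{j\in R_i}\exp(-c_j)<1\text{ for all }i\in I\}$.*
2. *It has a local right inverse in closed form through every $\theta^\circ$ with $|\theta^\circ_{V_i}|\ne|\tilde\theta_{V_i}|$ for all $i\in I$.*

*Proof.* Work in one block, with $\rho=\rho_i$ and $\alpha=(1-\rho)/\rho$.

For 1, the function $s\mapsto\rho^{-1}(1-s(1-\rho))s^\alpha$ increases strictly from 0 to 1 on $(0,1)$. Choose $s$ so that its value is $\sum_{j\in R_i}\exp(-c_j)$. Put $\theta_{V_i}=s\tilde\theta_{V_i}$ and $\theta_j=\rho s^{-\alpha}\exp(-c_j)$ for $j\in R_i$. These parameters sum to one and have costs $c$.

For 2, let $c^\circ$ be the costs of $\theta^\circ$. The parameters $\theta_{V_i}=s\theta_{V_i}^\circ$ and $\theta_j=\theta_j^\circ s^{-\alpha}\exp(c_j^\circ-c_j)$ have costs $c$. They sum to one when
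$$s|\theta^\circ_{V_i}|+Zs^{-\alpha}=1,\qquad Z=\sum_{j\in R_i}\theta_j^\circ\exp(c_j^\circ-c_j).$$
At $s=1$ and $c=c^\circ$, the derivative of the left side in $s$ is $(|\theta^\circ_{V_i}|-|\tilde\theta_{V_i}|)/\rho\ne0$. So $s$ is an analytic function of the single variable $Z$. ∎

We also use the following observation. A function that is affine in each block, and attains its minimum over $X$, is constant. Indeed, changing one block of an interior minimizer gives another minimizer.

### A.2. Proof of Theorem 2, part 1

Suppose $P^*$ satisfies the Pythagorean inequality. By (3), $x^*$ minimizes $\Phi_{z^*}$, which is therefore constant. Hence $c=\Psi_\tau(x^*,e)$ at a point $(x^*,e,\tau)$ where $H_1=0$.

By (10) and Lemma 3, such points form a null set. Its image under $(x,e,\tau)\mapsto(\Psi_\tau(x,e),\tau)$, a smooth map between spaces of equal dimension, is null. By Lemma 4(2), the map from inputs to $(c,\tau)$ is a submersion outside finitely many hyperplanes. The corresponding inputs therefore form a null set. ∎

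### A.3. Proof of Theorem 2, part 2

Fix a generic $\tau$ with $\sum_m\rho_m<1/(6N)$. Let
$$\mathcal N=\{z\in\mathbb R^R:\Phi_z\text{ is constant on }X\}.$$
Choose $x\in X$ at which some $h_m$ is non-zero. By (10), $\mathcal N$ is a proper subspace of $\{z(x,e):e\in\mathbb R^I\}$, so $\dim\mathcal N<r$. The set of differences $\mathcal N-X$ thus lies in an affine space of dimension less than $N$. Choose
$$\gamma\in[1,1+1/(2N)]^R\setminus(\mathcal N-X).$$

We claim that no $x\in\bar X$ minimizes $\Phi_{\gamma+x}$ over $\bar X$. If $x\in X$ did so, then $\gamma+x\in\mathcal N$, which is excluded.

If $x\notin X$, take $i,j$ as in Lemma 2, and put $\xi=\mathbf 1_j-x_{(i)}$ and $z=\gamma+x$. Then
$$\xi\cdot z=\gamma_j-x_{(i)}\cdot\gamma_{(i)}-\|x_{(i)}\|_2^2\le-\frac1{2N}.$$
Also $0\le x_{(m)}\cdot z_{(m)}\le3$, and $|\partial_\xi W_m|\le\rho_mW_i$ by (4) and continuity. So (5) gives
$$\partial_\xi\Phi_z(x)\le W_i\Big(-\frac1{2N}+3\sum_m\rho_m\Big)<0.$$
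This proves the claim. By compactness there is $\beta>0$ such that
$$\Phi_{\gamma+x}(x)\ge\min_{\bar X}\Phi_{\gamma+x}+\beta\qquad\text{for all }x\in\bar X.\tag{12}$$

Now take a continuous scheme and $\lambda>\ln N$. For $x\in\bar X$, the vector $\lambda(\gamma+x)$ lies in $\mathcal C$. Apply the scheme to the input with these costs given by Lemma 4(1). This defines a continuous map from $\bar X$ to itself. By Brouwer's theorem it has a fixed point $x^\lambda$.

At the corresponding input the scheme returns $x^\lambda$. The objective (1) equals $\lambda\Phi_{\gamma+x^\lambda}$ plus a term in $[-r\ln N,0]$. Put $\mu=\min_{\bar X}\Phi_{\gamma+x^\lambda}\le3r$. By (12),
$$\mathcal D^*\le\lambda\mu,\qquad \mathcal D(Q\|P)\ge\lambda(\mu+\beta)-r\ln N.$$
With $\varepsilon=\beta/(6r)$, it follows that
$$\mathcal D(Q\|P)-(1+\varepsilon)\mathcal D^*\ge\lambda\beta/2-r\ln N,$$
which tends to infinity with $\lambda$.

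Finally, suppose every input had a unique I-projection. By Lemma 2, it would be the unique minimizer of a jointly continuous function over the compact set $\bar X$. It would then define a continuous optimal scheme, which we have just excluded. ∎

### A.4. Proof of Theorem 2, part 3

Define a positive definite form $H_0$ on $T$, and an operator $M$, by
$$H_0(\xi,\eta)=\sum_{i\in I}W_i\sum_{j\in R_i}\frac{\xi_j\eta_j}{x_j},\qquad M=H_0^{-1}H_1.$$
We will show that a closed form forces all eigenvalues of $M$ to be real rational functions of $(x,e)$. The next lemma rules this out.

**Lemma 5.** *Fix $\tau$ and $e\in\mathbb R^I$ such that $H_1$ is not identically zero on $X$. Then $\operatorname{tr}M^2$ is not a sum of squares of real rational functions on $X$.*

*Proof.* Call the non-reference indices in $R$ *minor*, and use their shares as coordinates on $X$. Order monomials lexicographically, so that a proper divisor of a monomial is lower than it. For a non-zero polynomial $f$, let $\nu(f)$ be the exponent of its lowest term. Call $f$ *positive* if that term has a positive coefficient. Extend both notions to quotients.

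A sum of positive functions is positive, and its exponent is the least of their exponents. In particular, the exponent of a non-zero sum of squares has only even entries.

For minor $j\in R_i$ we have $W_ix_j=\sum_{y\ni j}Q(y)$. Each $Q(y)$ is positive, and its exponent is the indicator of the minor elements of $y$. So $W_ix_j$ is positive, and $\nu_j:=\nu(W_ix_j)$ is the least such indicator among the atoms containing $j$.

We claim that $\nu_j\ne\nu_{j'}$ for minor $j\in R_i$ and $j'\in R_l$ with $i\ne l$. Otherwise, one atom $y$ containing both $j$ and $j'$ attains both minima. Complete $y$ to a transversal without adding minor elements.

Replace $j'$ by $j_l$, and let $y'$ be the atom in the resulting transversal. It contains $j_l$, because it cannot lie in the original transversal. Its minor elements form a proper subset of those of $y$. By minimality $j\notin y'$, so $y'$ misses $S_i$. In the same way, replacing $j$ by $j_i$ gives an atom $y''$ that contains $j_i$ and misses $S_l$. The transversal with both replacements contains the distinct atoms $y'$ and $y''$. This contradicts Lemma 1 and proves the claim.

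Order each $R_i$ with its reference index last. For minor $j\in R_i$, with sums taken inside $R_i$, put
$$s_j=\sum_{h>j}x_h,\qquad\xi^j=\mathbf 1_j-\sum_{h>j}\frac{x_h}{s_j}\mathbf 1_h.$$
The $\xi^j$ form an $H_0$-orthogonal basis of $T$, with
$$q_j:=H_0(\xi^j,\xi^j)=W_i\,\frac{s_j+x_j}{x_js_j}.$$
Both $s_j$ and $s_j+x_j$ have lowest term 1. Thus $q_j$ is positive and $\nu(q_j)\equiv\nu_j\pmod2$. In this basis,
$$\operatorname{tr}M^2=\sum_{j,j'}\frac{H_1(\xi^j,\xi^{j'})^2}{q_jq_{j'}}.$$
Some term is non-zero, and in every non-zero term $j$ and $j'$ lie in different blocks. Each such term is positive, with exponent congruent to $\nu_j+\nu_{j'}$ modulo 2. Since these are distinct zero-one vectors, the exponent has an odd entry. The same is therefore true of $\nu(\operatorname{tr}M^2)$. ∎

We use the following published result.

**Lemma 6** ([16, Proposition 4]; see also [1]). *Let $K\subset E$ be fields of characteristic zero. Let $\gamma_1,\dots,\gamma_p\in K$ be linearly independent over $\mathbb Q$, let $u_1,\dots,u_p\in E^\times$, and let $\zeta\in E$. If $\sum_h\gamma_h\,Du_h/u_h=D\zeta$ for every $K$-derivation $D$ of $E$, then all $u_h$ and $\zeta$ are algebraic over $K$.*

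We also need an elementary fact, which we call *descent*. If a subspace of $E^d$ is stable under some derivations of $E$, acting entrywise, then it has a basis killed by those derivations. Indeed, the derivative of a vector in the reduced echelon basis lies in the subspace and has zero pivot entries, so it vanishes.

**Lemma 7.** *Let $\mathbb C\subset K\subset E$ be fields, and let $\delta$ be a $\mathbb C$-derivation of $E$ with $\delta K\subset K$. Suppose $E$ is algebraic over $K(L)$ for a set $L$ with $\delta L=0$. Suppose also that*
$$\sum_{h=1}^p\gamma_h\,\delta u_h/u_h=\delta\zeta,$$
*where $u_h\in E^\times$, $\zeta\in E$, and the $\gamma_h\in\mathbb C$ are linearly independent over $\mathbb Q$. Then each $\delta u_h/u_h$ is algebraic over $K$.*

*Proof.* Choose a finite tuple $a$ from $L$, algebraically independent over $K$, and a tuple $\kappa\in K^d$, such that the $u_h$ and $\zeta$ are algebraic over $\mathbb Q(\kappa,a)$. Take algebraically independent copies $a^{(0)},\dots,a^{(d)}$ of $a$ over $K$. Let $\Omega$ be an algebraic closure of $K(a^{(0)},\dots,a^{(d)})$. Extend $\delta|_K$ to $\Omega$ by $\delta a^{(i)}=0$, and let $\Omega_0$ be its kernel.

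Choose $K$-embeddings $\sigma_i:K(a,u,\zeta)\to\Omega$ with $\sigma_ia=a^{(i)}$. They commute with $\delta$, since derivations extend uniquely to algebraic extensions. For an $\Omega_0$-derivation $D$ of $\Omega$, define $\omega(D)\in\Omega^{d+1}$ by
$$\omega_i(D)=\sum_h\gamma_h\frac{D\sigma_iu_h}{\sigma_iu_h}-D\sigma_i\zeta.$$
The vector $\omega(D)$ is determined linearly by $D\kappa\in\Omega^d$, so these vectors form a proper subspace. Since $\omega(\delta)=0$, we have $\delta\,\omega(D)=\omega([\delta,D])$. By descent, there is a non-zero $\alpha\in\Omega_0^{d+1}$ with $\sum_i\alpha_i\omega_i(D)=0$ for all $D$. After relabelling and scaling, $\alpha_0=1$.

Extend $\gamma_1,\dots,\gamma_p$ to a $\mathbb Q$-basis of the span of the $\alpha_i\gamma_h$. Rewrite the relation in this basis, clear denominators, and apply Lemma 6 over $\Omega_0$. For each $h\le p$, this shows that $\delta$ kills a product of a positive power of $\sigma_0u_h$ and a Laurent monomial in the $\sigma_iu_{h'}$ with $i\ge1$.

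Hence $\sigma_0(\delta u_h/u_h)$ is algebraic over $K(a^{(1)},\dots,a^{(d)})$. It is also algebraic over $K(a^{(0)})$. By independence of the copies, it is algebraic over $K$. ∎

Suppose now that an optimal scheme has a closed form on an open set of inputs.

*Step 1: the costs as coordinates.* Choose an input in this set with $\tau$ generic and $|\theta_{V_i}|\ne|\tilde\theta_{V_i}|$ for all $i\in I$. Fix $\tau$, and compose the scheme with the map of Lemma 4(2). This gives closed-form germs $x(c)$ and $z(c)=\ln x(c)+c$ satisfying
$$|x_{(i)}|=1\quad(i\in I),\qquad\partial_\xi\Phi_z(x)=0\quad(\xi\in T).\tag{13}$$
These are polynomial equations in $(x,z)$ with constant coefficients.

Put $e_i=x_{(i)}\cdot z_{(i)}$. By (11), the map $c\mapsto(x,e)$ has the left inverse $\Psi_\tau$, so it is a local analytic isomorphism. Let $\mathcal M$ be the field of meromorphic germs in $c$. Its subfield $\mathcal F=\mathbb C(x,e)$ is thus the field of complex rational functions on $X\times\mathbb R^I$.

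*Step 2: linearization.* For a $\mathbb C$-derivation $D$ of $\mathcal M$, put
$$v(D)=Dz-Dx/x\in\mathcal M^R,$$
with entrywise division. Then $v(\partial/\partial c_j)=\mathbf 1_j$. By (5), $\partial_\xi\Phi_w(x)=H_0(\eta,\xi)$ when $w=\eta/x$ with $\eta\in T$. Applying $D$ to (13) therefore gives $Dx\in T\otimes\mathcal M$ and
$$(H_0+H_1)(Dx,\xi)+\partial_\xi\Phi_{v(D)}(x)=0\qquad(\xi\in T).$$

The functionals $\xi\mapsto\partial_\xi\Phi_{\mathbf 1_j}(x)$ span the dual of $T\otimes\mathcal M$, because $H_0$ is non-degenerate. Taking $D=\partial/\partial c_j$ shows that $H_0+H_1$ is non-degenerate too. So there is a matrix $B$ over $\mathcal F$, independent of $D$, with
$$Dx/x=B\,v(D),\qquad Dz=B\,v(D)+v(D).\tag{14}$$
On the subspace $\{\eta/x:\eta\in T\otimes\mathcal M\}$, the matrix $B$ is conjugate to
$$-(H_0+H_1)^{-1}H_0=-(\mathrm{Id}+M)^{-1}.\tag{15}$$

*Step 3: a constant invariant flag.* The closed form gives a tower
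$$\mathbb C=K_0\subset K_1\subset\dots\subset K_s\subset\mathcal M,$$
where $K_s$ contains the entries of $x$ and $z$. Each field is taken algebraically closed in $\mathcal M$, and is stable under partial derivatives. Each extension is of one of two types:

- (a) $K_{t+1}$ has transcendence degree at most one over $K_t$;
- (b) $K_t\supset\mathbb C(c)$, and $K_{t+1}$ is algebraic over $K_t(L)$, where $L$ consists of all holomorphic functions of a single germ $g\in K_t$.

The coordinates and steps (C3) give type (a), and steps (C2) give type (b). Steps (C1) add nothing. To see this, take a polynomial relation $p(w,f(w))=0$. Differentiate it to the least order in $w$ at which $p$, after substituting the earlier terms for $w$, gives a non-zero polynomial in its last variable. That polynomial has the new term as a root.

Define the $\mathcal M$-subspaces
$$U_t=\{v(D):D\text{ is a }K_t\text{-derivation of }\mathcal M\}.$$
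They decrease from $U_0=\mathcal M^R$ to $U_s=0$. For a coordinate derivative $\partial$ we have $\partial\,v(D)=v([\partial,D])$. By descent, each $U_t$ has a basis in $\mathbb C^R$.

Let $\gamma\in\mathbb C^R$ annihilate $U_t$. Write $\gamma=\sum_h\gamma_hn^h$, with integer vectors $n^h$ and scalars $\gamma_h$ linearly independent over $\mathbb Q$. Let $u_h$ be the Laurent monomial in $x$ with exponent $n^h$. Then $\sum_h\gamma_hDu_h/u_h=D(\gamma\cdot z)$ for every $K_t$-derivation $D$. Lemma 6 gives
$$u_h\in K_t,\qquad\gamma\cdot z\in K_t.\tag{16}$$
Consequently $\gamma\cdot Bv(D)=\sum_h\gamma_hDu_h/u_h=0$. Hence $BU_t\subset U_t$.

*Step 4: $B^2+B$ has rank at most one on each $U_t/U_{t+1}$.* For an extension of type (a), the quotient has dimension at most one. Consider an extension of type (b).

Take $v\in U_t\cap K_t^R$ such that the derivation $\delta=\sum_jv_j\,\partial/\partial c_j$ kills $g$. Such vectors span a subspace of $U_t$ of codimension at most one. We have $\delta K_t\subset K_t$, $\delta L=0$, and $\delta x/x=Bv$.

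Let $\gamma$ run over a constant basis of the annihilator of $U_{t+1}$, with associated monomials $u_h$. By (16), the $u_h$ and $\gamma\cdot(z-c)$ lie in $K_{t+1}$. They satisfy
$$\sum_h\gamma_h\,\delta u_h/u_h=\delta\big(\gamma\cdot(z-c)\big).$$
Lemma 7 gives $n^h\cdot Bv=\delta u_h/u_h\in K_t$.

Choose a $K_t$-derivation $D$ with $v(D)=v$. By (14), all $Du_h/u_h$ and all $D(\gamma\cdot z)$ lie in $K_t$. So the $K_t$-algebra generated by all the $u_h$ and $\gamma\cdot z$ is the direct sum of the generalized eigenspaces of $D$, and this decomposition is a grading. Multiplying each summand by its eigenvalue defines a $K_t$-derivation $D'$ with
$$D'u_h=Du_h,\qquad D'(\gamma\cdot z)=0.$$

Extend $D'$ to $\mathcal M$, and put $v'=v(D')\in U_t$. By (14), modulo $U_{t+1}$,
$$Bv'\equiv Bv,\qquad Bv'+v'\equiv0.$$
Thus $v'\equiv-Bv$, and so $(B^2+B)v\equiv0$. This proves the rank bound.

*Step 5: conclusion.* By Step 4, on each quotient $B$ has at most one eigenvalue outside $\{0,-1\}$, counted with multiplicity. This eigenvalue differs from the trace on that quotient by an integer. The trace lies in $\mathcal F$, because the flag is constant. So all eigenvalues of $B$ lie in $\mathcal F$, and by (15) so do those of $M$.

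At points of $X\times\mathbb R^I$, the operator $M$ is self-adjoint for the positive definite form $H_0$. Its eigenvalues are therefore real rational functions, and $\operatorname{tr}M^2$ is the sum of their squares. Since $\tau$ is generic, we can fix a real $e$ at which these functions specialize and $H_1\not\equiv0$. This contradicts Lemma 5. ∎

### A.5. Proof of Theorem 3

Order the varied blocks by a topological order of their vertices. Write $\Pi_a$ for the parents of vertex $a$. Let block $i$ belong to $a$ and block $m$ to $a'$.

If $a'$ is not a strict descendant of $a$, then $E_m$ concerns only non-descendants of $a$. The local Markov property gives $b_{jm}=0$ for $j\in R_i$. So (R1) always holds. With at most two varied blocks, (R2) concerns only the last block, all of whose effects vanish. This proves part 1.

For part 2, let $\mathcal G$ be perfect, and let $J$ be the set of strict descendants of $a$. We claim that every parent of a vertex in $J$ lies in $J\cup\{a\}\cup\Pi_a$. Let $p\notin J\cup\{a\}$ be a parent of $a'\in J$. The vertex $a'$ also has a parent $p'\in J\cup\{a\}$, which is adjacent to $p$. The edge must be $p\to p'$, since otherwise $p\in J$. Induction along the topological order gives $p\in\Pi_a$.

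It follows that, for $a'\in J$, the conditional distribution of $Y_{\Pi_{a'}}$ given $(Y_a,Y_{\Pi_a})$ is determined by the CPTs of $J$. All of these come after block $i$, which proves (R2).

For part 3, take $Y\to Z\leftarrow Y'$ with $Y$ and $Y'$ non-adjacent, and label states $0,1,2,\dots$. Call the remaining variables *background* variables. They include all parents of $Y$ and $Y'$. Vary the probability of state 0 to $1/2$ in four rows:

- the row of $Y$ and the row of $Y'$ in which all parents equal 1;
- the two rows of $Z$ in which $(Y,Y')$ is $(1,2)$ or $(2,1)$ and all other parents equal 1.

For small $\epsilon>0$, consider the following original parameters:

- all background rows are uniform;
- in the two varied rows of $Z$, state 0 has probability $\epsilon$;
- in the unvaried rows of $Y$ and $Y'$, each non-zero state has probability $\epsilon$;
- the varied rows of $Y$ and $Y'$ both equal $(1/2,p_1,p_2,\epsilon,\dots,\epsilon)$, where $(p_1,p_2)$ ranges over the segment of admissible values with $p_1,p_2\ge\epsilon$.

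For each $\epsilon$, the remaining entries of the CPT of $Z$ are fixed arbitrarily.

First, $\mathcal D^*$ is bounded on this family. Choose $a\in\{1,2\}$ with $p_a\ge1/5$. In the varied rows of $Y$ and $Y'$, give probability $\epsilon$ to every non-zero state other than $a$. Each of these rows then has divergence at most $\ln(5/2)$. Covary the two rows of $Z$ proportionally. Each is used with probability at most $\epsilon$ and has divergence at most $\ln(1/\epsilon)$. By (1),
$$\mathcal D^*\le2\ln(5/2)+2\epsilon\ln(1/\epsilon).$$

Suppose a continuous scheme also had bounded divergence on the family. Let $\alpha$ and $\alpha'$ be its output rows for $Y$ and $Y'$. Let $\pi>0$ be the probability that all background variables equal 1, which does not depend on $\epsilon$. The four varied rows are used with probabilities at least $\pi$, $\pi$, $\pi\alpha_1\alpha_2'$ and $\pi\alpha_2\alpha_1'$.

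A row in which a parameter changes from $\epsilon$ to $w$ has divergence at least $w\ln(1/\epsilon)-\ln2$. So (1) implies that, as $\epsilon\to0$ and uniformly on the segment,
$$\alpha_1+\alpha_2\to\tfrac12,\qquad\alpha'_1+\alpha'_2\to\tfrac12,\qquad\alpha_1\alpha_2'+\alpha_2\alpha_1'\to0.\tag{17}$$
It also implies that $\alpha_1\to0$ at the endpoint $p_1=\epsilon$, and that $\alpha_2\to0$ at the endpoint $p_2=\epsilon$.

By continuity, for small $\epsilon$ some point of the segment has $\alpha_1=\alpha_2$. At these points
$$\alpha_1\alpha_2'+\alpha_2\alpha_1'=\alpha_1(\alpha'_1+\alpha'_2)\to\tfrac18,$$
which contradicts (17). ∎
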